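# Finite reconstruction of periodic waves and optimal control with pointwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a rectangular box of any dimension, the value of a $T$-periodic Dirichlet wave at a point is a finite linear combination of its values in any prescribed nonempty open cylinder $\omega\times\mathbb R$. The coefficients are bounded and do not depend on the wave. Periodic waves are therefore observable in every $L^r$, $0<r\le\infty$. On a space-time torus, a nonempty open set admits such a formula exactly when it meets every closed characteristic hyperplane. The method also gives $L^r$ observability of toral eigenfunctions, uniformly in the eigenvalue. We deduce a maximum principle, with adjoint state in $L^1$, for convex periodic problems in a box with localized, pointwise bounded controls. This last result requires a Slater condition and commensurability of the squares of the period and of the sides.

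**Keywords**

Periodic wave equation, resonance, observability in $L^r$, unique continuation, maximum principle

## 1 INTRODUCTION

Let $\Omega=\prod_{i=1}^n(0,L_i)$ and $Q=\Omega\times(0,T)$. Our starting point is the problem

Minimize
$$\mathcal J(y,u)=g(y)+\int_Q h(u)\,dx\,dt \tag{1}$$
over the pairs $(y,u)\in L^2(Q)\times L^2(Q)$ which satisfy
$$y_{tt}-\Delta y=mu+f,\qquad y=0\ \text{on }\partial\Omega\times\mathbb R,\qquad y(x,t+T)=y(x,t). \tag{2}$$
The functional $g$ and the function $h$ are convex, and the weight $m$ localizes the control.

Write $\mathcal W$ for the periodic wave operator in (2). For the cube $(0,\pi)^n$ and $T\in\pi\mathbb Q$, Barbu (1996) derives the maximum principle from the closedness of the range $R(\mathcal W)$ and the following inequality on the null space:
$$\|p\|_{L^2(Q)}\le M\|mp\|_{L^2(Q)},\qquad p\in N(\mathcal W). \tag{3}$$
His theorem requires a quadratic upper bound on $h$, so it excludes the constraint $|u|\le1$. His closing remark records that an interiority condition in $L^\infty$ suffices when $n=1$ (Barbu (1997)), and lists the multidimensional case as open.

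For $n=1$, there is an identity behind (3). The parallelogram rule
$$p(x+a,t)=p(x,t+a)+p(x,t-a)-p(x-a,t) \tag{4}$$
computes any value of a free wave from finitely many of its values in the control region. We ask whether there is also such an identity behind (3) when $n\ge2$. Without periodicity there is none, because any finite set of points is separated by a function $t-\theta\cdot x$ with $|\theta|=1$, and plane waves then take arbitrary values on that set.

For periodic waves the answer is yes. Theorem 1 turns a qualitative uniqueness property of an arbitrary constant coefficient operator on a torus into a finite reconstruction formula. Theorem 2 determines the open sets which have this property for the wave operator. Theorem 3 gives the formula in a box, and with it (3) in every $L^r$. Theorem 4 uses the case $r=1$ to prove the maximum principle with pointwise bounds in all dimensions, assuming a Slater condition and $T^2/L_i^2\in\mathbb Q$.

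Inequality (3) is closely related to the observability of toral eigenfunctions (Zygmund (1974), Connes (1976)) and of Schrödinger waves (Jaffard (1990), Komornik (1992), Anantharaman and Macià (2014)). Recent work treats small balls, singular measures and rough sets (Germain et al. (2024), Burq et al. (2025), Burq and Zhu (2025)). These are $L^2$ estimates. In two dimensions, Zygmund's $L^4$ inequality extends the eigenfunction estimate to $r\le4$. The sup-norm estimate in Lemma 4.3 of Germain et al. (2024) has a constant which depends on the eigenvalue. We know of no earlier uniform estimate in $L^1$ or $L^\infty$ in arbitrary dimension. For waves one cannot pass between exponents by equivalence of norms, since plane waves can concentrate. Space-time observation sets for the string are studied by Huang and Xiang (2026).

Several ideas are borrowed. The use of congruences to study spectra, and to bound trigonometric sums in one variable from short intervals, goes back to Meyer (1968, 1973). It also underlies the Talbot effect (Berry and Klein (1996)). Passing to weak limits of translates is Beurling's method (Beurling (1989)). The proof of Theorem 2 combines an induction on dimension, as in Connes (1976), with a compactness–uniqueness argument, as in Bardos et al. (1992).

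## 2 PERIODIC SOLUTIONS ON FINITE GRIDS

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e_k(z)=e^{2\pi ik\cdot z}$ and $D=(2\pi i)^{-1}\nabla$. The spectrum of a distribution $S$ on $\mathbb T^d$ is $\operatorname{spec}S=\{k\in\mathbb Z^d;\ \hat S(k)\ne0\}$. A *pseudomeasure* is a distribution with bounded Fourier coefficients. A sequence with uniformly bounded Fourier coefficients has a subsequence which converges coefficientwise, and hence in the sense of distributions.

Fix a nonconstant complex polynomial $P$ in $d$ variables and put
$$E_\lambda=\{p\in L^1(\mathbb T^d);\ P(D)p=\lambda p\},\qquad\lambda\in\mathbb C.$$
Choosing a basis of the rational span of the coefficients and clearing denominators, we write
$$P=\theta_1P_1+\dots+\theta_\kappa P_\kappa,\qquad P_j\in\mathbb Z[\xi], \tag{5}$$
with $\theta_1,\dots,\theta_\kappa$ linearly independent over $\mathbb Q$. Set $\Phi=(P_1,\dots,P_\kappa)$. If $\lambda\notin P(\mathbb Z^d)$, then $E_\lambda=\{0\}$. Otherwise there is a unique $b\in\mathbb Z^\kappa$ with $\lambda=\sum\theta_jb_j$, and $E_\lambda$ consists of the integrable functions on whose spectrum $\Phi=b$.

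For an integer $q\ge1$, let $\Gamma_q=q^{-1}\mathbb Z^d/\mathbb Z^d$. Let $V_{q,b}$ be the space of functions on $\Gamma_q$ spanned by the $e_k$ with $\Phi(k)\equiv b\pmod q$. This congruence depends only on $k$ and $b$ modulo $q$.

**Proposition 1** *Let $p\in L^1(\mathbb T^d)$. Then $\Phi=b$ on $\operatorname{spec}p$ if and only if, for every $q$ and almost every $z$, the function $a\mapsto p(z+a)$ on $\Gamma_q$ belongs to $V_{q,b}$. For continuous $p$, "almost every" may be replaced by "every".*

**Proof.** The $k$-th discrete Fourier coefficient of $a\mapsto p(z+a)$ is
$$p_k(z)=q^{-d}\sum_{a\in\Gamma_q}e_k(-a)\,p(z+a).$$
We have $\hat p_k(l)=\hat p(l)$ if $l\equiv k\pmod q$, and $\hat p_k(l)=0$ otherwise. For fixed $q$, the stated condition says that $p_k=0$ whenever $\Phi(k)\not\equiv b$. This means that $\Phi\equiv b\pmod q$ on $\operatorname{spec}p$. Congruence for every $q$ is equality. □

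The spaces $V_{q,b}$ are finite dimensional, hence closed. This gives the following instance of a known property of Bohr-closed spectra (Meyer (1968), Godefroy (1988)).

**Corollary 1** *If $p_\nu\in E_\lambda$, $p\in L^1(\mathbb T^d)$ and $p_\nu\to p$ almost everywhere, then $p\in E_\lambda$.*

**Definition 1** *An open set $O\subset\mathbb T^d$ is a uniqueness set for $P$ if, for every $\zeta\in\mathbb C^d$, the only pseudomeasure $S$ satisfying*
$$P(D+\zeta)S=P(\zeta)S\ \text{ on }\mathbb T^d,\qquad S=0\ \text{ in }O \tag{6}$$
*is $S=0$.*

**Theorem 1** *Let $O$ be a uniqueness set for $P$. For every sufficiently large integer $q$ there is a finite set $K\subset\mathbb C$ with the following property. For each $\lambda\in\mathbb C$ there are Borel functions $c_a:\mathbb T^d\to K$, $a\in\Gamma_q$, such that every $p\in E_\lambda$ satisfies*
$$p(z)=\sum_{a\in\Gamma_q,\ z+a\in O}c_a(z)\,p(z+a) \tag{7}$$
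*almost everywhere, and everywhere if $p$ is continuous. In particular, for $0<r\le\infty$,*
$$\|p\|_{L^r(\mathbb T^d)}\le C_r\|p\|_{L^r(O)},\qquad p\in E_\lambda, \tag{8}$$
*where $C_r$ is independent of $\lambda$.*

**Proof.** Put $A_q(z)=\{a\in\Gamma_q;\ z+a\in O\}$. We claim that, for all large $q$ and all $b$ and $z$, no nonzero element of $V_{q,b}$ vanishes on $A_q(z)$.

Suppose otherwise. Then there are $q_\nu\to\infty$, $b_\nu$, $z_\nu$ and nonzero $\phi_\nu\in V_{q_\nu,b_\nu}$ vanishing on $A_{q_\nu}(z_\nu)$. The nonzero measure
$$\mu_\nu=\sum_{a\in\Gamma_{q_\nu}}\phi_\nu(a)\,\delta_{z_\nu+a}$$
vanishes in $O$, and
$$\hat\mu_\nu(k)=e_k(-z_\nu)\sum_a\phi_\nu(a)e_k(-a).$$
Thus $\Phi\equiv b_\nu\pmod{q_\nu}$ on $\operatorname{spec}\mu_\nu$. Moreover $|\hat\mu_\nu|$ is periodic, so it attains its maximum at some $k_\nu$. The measures $S_\nu=e_{-k_\nu}\mu_\nu/\hat\mu_\nu(k_\nu)$ satisfy $|\hat S_\nu|\le1=\hat S_\nu(0)$. Along a subsequence they converge to a pseudomeasure $S$ which vanishes in $O$ and has $\hat S(0)=1$.

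If $k\in\operatorname{spec}S$, then $k_\nu$ and $k_\nu+k$ both belong to $\operatorname{spec}\mu_\nu$ for large $\nu$. Hence each of the integer polynomials
$$F_{j,k}(\xi)=P_j(\xi+k)-P_j(\xi),\qquad 1\le j\le\kappa,\quad k\in\operatorname{spec}S,$$
satisfies
$$F_{j,k}(k_\nu)\equiv0\pmod{q_\nu}\quad\text{for all large }\nu. \tag{9}$$

These polynomials generate a proper ideal of $\mathbb Q[\xi]$. Indeed, if the ideal contained $1$, clearing denominators would give a finite identity $N=\sum R_{j,k}F_{j,k}$, with $R_{j,k}\in\mathbb Z[\xi]$ and $N$ a nonzero integer. Evaluating at $k_\nu$ and using (9), we would find that $q_\nu$ divides $N$ for all large $\nu$, which is impossible.

By Hilbert's Nullstellensatz, the $F_{j,k}$ have a common zero $\zeta\in\mathbb C^d$. By (5), $P(\zeta+k)=P(\zeta)$ for every $k\in\operatorname{spec}S$. So $S$ is a nonzero solution of (6). This contradiction proves the claim.

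Fix a large $q$. For every $b$ and every set $A$ of the form $A_q(z)$, the restriction map $V_{q,b}\to\mathbb C^A$ is injective. We may therefore choose numbers $\gamma_a(b,A)$, depending only on $b$ modulo $q$ and on $A$, such that
$$\phi(0)=\sum_{a\in A}\gamma_a(b,A)\,\phi(a),\qquad\phi\in V_{q,b}.$$
Put $\gamma_a(b,A)=0$ for $a\notin A$. Altogether these numbers form a finite set $K$.

If $E_\lambda\neq\{0\}$, let $b$ correspond to $\lambda$ and set $c_a(z)=\gamma_a(b,A_q(z))$. Proposition 1 gives (7). Finally, (7) bounds $|p|$ by a fixed multiple of a sum of $q^d$ translates of $1_O|p|$, and (8) follows. □

**Examples.**

**1°. Toral eigenfunctions.** If $P$ is elliptic, the solutions of the equation in (6) are real analytic. Every nonempty open set is then a uniqueness set. In particular, on any flat torus and for any nonempty open $\omega$, the eigenfunctions of the Laplacian satisfy
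$$\|\varphi\|_{L^r}\le C(\omega,r)\|\varphi\|_{L^r(\omega)},\qquad 0<r\le\infty,$$
with a constant independent of the eigenvalue.

**2°. The Schrödinger equation.** Let $P=\xi_0+\xi_1^2+\dots+\xi_n^2$. We use Holmgren's theorem in the following form (Hörmander (1983), Theorem 8.6.8). If $X_1\subset X_2$ are open convex sets and every characteristic hyperplane meeting $X_2$ meets $X_1$, then a distribution solution in $X_2$ of a constant coefficient equation vanishes as soon as it vanishes in $X_1$.

The characteristic hyperplanes of (6) are $z_0=\text{const}$. A solution vanishing in a nonempty open set therefore vanishes in a slab $I\times\mathbb T^n$. Its spatial Fourier coefficients solve first order linear ordinary differential equations, so they vanish identically.

After rescaling, for any nonempty open $O\subset X=(\mathbb R/2\pi\mathbb Z)^{1+n}$ and all initial data $\psi\in L^2$, we obtain
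$$\|e^{it\Delta}\psi\|_{L^r(X)}\le C(O,r)\|e^{it\Delta}\psi\|_{L^r(O)},\qquad0<r\le\infty. \tag{10}$$
The case $r=2$ is the theorem of Jaffard and Komornik for this torus.

## 3 UNIQUENESS SETS FOR THE WAVE OPERATOR

From now on $d=n+1$ and
$$P(\xi)=\alpha_1\xi_1^2+\dots+\alpha_n\xi_n^2-\alpha_0\xi_0^2,\qquad\alpha_i>0. \tag{11}$$
Let $B$ be the symmetric bilinear form with $B(\xi,\xi)=P(\xi)$.

**Definition 2** *A front is a set $\{z\in\mathbb T^d;\ e_v(z)=c\}$, where $|c|=1$ and $v\in\mathbb Z^d$ is a primitive vector with $P(v)=0$. A nonempty open set is blocking if it meets every front.*

The fronts are the closed characteristic hyperplanes of the torus. Since $v_0\ne0$, every cylinder $\mathbb T\times\omega$, with $\omega$ nonempty and open, is blocking. For $n\ge2$ such a cylinder may miss many light rays.

**Proposition 2** *Every blocking set $O$ contains the closure of a blocking set.*

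**Proof.** We may assume $O\ne\mathbb T^d$. Let $O_\delta=\{z;\ \operatorname{dist}(z,O^c)>\delta\}$. For small $\delta$ these sets contain a fixed ball of radius $\rho$. If $|v|>1/\rho$, then $e_v$ maps this ball onto the unit circle.

For each of the finitely many remaining primitive null vectors $v$, the sets $e_v(O_\delta)$ are open, increase as $\delta\downarrow0$, and cover the circle. By compactness, one of them is the whole circle. Thus $O_\delta$ is blocking for small $\delta$. □

**Theorem 2** *For the symbol (11) and a nonempty open set $O\subset\mathbb T^d$, the following are equivalent:*

*(a) $O$ is blocking;*

*(b) $O$ is a uniqueness set for $P$;*

*(c) for each $z\in\mathbb T^d$ there are finitely many points $z^j\in O$ and numbers $c_j$ such that $p(z)=\sum c_jp(z^j)$ for all continuous $p\in E_0$.*

**Proof.** Theorem 1 shows that (b) implies (c).

Assume (c), and suppose that the front $\{e_v=c\}$ misses $O$. Take $z$ on this front. Since $e_v(z^j)\ne c$, there is a polynomial $F$ with $F(c)=1$ and $F(e_v(z^j))=0$ for all $j$. The function $F(e_v)\in E_0$ contradicts (c). Thus (c) implies (a).

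We now prove that (a) implies (b). On the spectrum of a solution of (6) we have $P(k)=-2B(\operatorname{Re}\zeta,k)$. It is therefore enough to rule out pairs $(O,S)$ such that

- $O$ is blocking;
- $S$ is a nonzero pseudomeasure vanishing in $O$;
- $P$ coincides on $\operatorname{spec}S$ with a real affine function.

Suppose that such pairs exist. Choose one for which the affine hull of $\operatorname{spec}S$ has least dimension. Multiplication by a character preserves these properties, so we may assume $0\in\operatorname{spec}S$. The affine function is then a linear form $\ell$. Let $V$ be the real span of $\operatorname{spec}S$, and put
$$\Lambda=\{k\in V\cap\mathbb Z^d;\ P(k)=\ell(k)\},\qquad\beta(k)=B(k,\cdot)|_V.$$

*Case 1: $\beta$ is not injective on $\Lambda$.* Two points of $\Lambda$ then differ by a nonzero multiple of a primitive vector $v\in V$ with $B(v,\cdot)=0$ on $V$. In particular $P(v)=0$. The form $P$ takes the same value at the two points, so $\ell(v)=0$.

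Hence $P$ and $\ell$ descend to $V/\mathbb Rv$. On this quotient $P$ is positive definite, because $P(k)=P(k-k_0v/v_0)$ and the vector $k-k_0v/v_0$ has zero time component. The image of $\Lambda$ in the quotient is therefore bounded. It lies in the image of $\mathbb Z^d$ in $\mathbb R^d/\mathbb Rv$, which is a lattice. Thus $\Lambda$ is contained in finitely many cosets of $\mathbb Zv$.

Since $v$ is primitive, an automorphism of the torus provides coordinates $(s,w)\in\mathbb T\times\mathbb T^{d-1}$ in which $e_v=e^{2\pi is}$. In these coordinates
$$S=\sum_{j=1}^NF_j(s)\,e^{2\pi il_j\cdot w},$$
with distinct $l_j$ and distributions $F_j$ on $\mathbb T$. As $O$ is blocking, every point of $\mathbb T$ has a neighbourhood $I$ such that $I\times U\subset O$ for some nonempty open $U$. The exponentials are linearly independent on $U$, so all $F_j$ vanish in $I$. Hence $S=0$, a contradiction.

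*Case 2: $\beta$ is injective on $\Lambda$.* Take a blocking set $O'$ with $\overline{O'}\subset O$. Let $Y$ be the space of pseudomeasures which have spectrum in $\Lambda$ and vanish in $O'$. We claim that $\dim Y<\infty$.

If not, there are nonzero $S_\nu\in Y$ with $\hat S_\nu(k)=0$ for $|k|\le\nu$. Choose $k_\nu$ with $|\hat S_\nu(k_\nu)|\ge\frac12\sup|\hat S_\nu|$. Then $k_\nu\in\Lambda$ and $|k_\nu|\to\infty$. Along a subsequence, $e_{-k_\nu}S_\nu/\hat S_\nu(k_\nu)$ converges to a pseudomeasure $S'$ which vanishes in $O'$ and has $\hat S'(0)=1$.

If $k\in\operatorname{spec}S'$, then $k_\nu+k\in\Lambda$ for large $\nu$. Hence $k\in V$ and
$$2B(k_\nu,k)=\ell(k)-P(k)\quad\text{for all large }\nu. \tag{12}$$
Let $V'\subset V$ be the span of $\operatorname{spec}S'$. Apply (12) to a basis of $V'$ taken from this spectrum. It shows that $B(k_\nu,\cdot)|_{V'}$ is eventually equal to a fixed linear form $\ell'$.

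It follows that $P=\ell-2\ell'$ on $\operatorname{spec}S'$. It also follows that $V'\ne V$, because $\beta$ is injective on $\Lambda$ and $|k_\nu|\to\infty$. The pair $(O',S')$ contradicts minimality, and the claim is proved.

All sufficiently small translates $S(\cdot+a)$ belong to $Y$. Their Fourier coefficients are $\hat S(k)e_k(a)$, and distinct characters are linearly independent near $a=0$. So the functionals $R\mapsto\hat R(k)$, $k\in\operatorname{spec}S$, are linearly independent on $Y$. Thus $\operatorname{spec}S$ is finite. A trigonometric polynomial vanishing in $O$ is zero, which is again a contradiction. □

**Corollary 2** *Let $m\in C(\mathbb T^d)$, $m\not\equiv0$, and $0<r\le\infty$. An estimate*
$$\|p\|_{L^r(\mathbb T^d)}\le C\|mp\|_{L^r(\mathbb T^d)},\qquad p\in E_0, \tag{13}$$
*holds if and only if $m$ does not vanish identically on any front. In that case it holds on every $E_\lambda$, with a constant independent of $\lambda$.*

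**Proof.** If $\{m\neq0\}$ is blocking, Proposition 2 gives a blocking set on which $|m|$ has a positive lower bound. Theorems 2 and 1 apply to it.

Conversely, suppose $m=0$ on the front $\{e_v=c\}$. Put $\chi=(1+\bar ce_v)/2$, so that $\chi^N\in E_0$. Given $\varepsilon>0$, there is $\delta\in(0,1)$ such that $|m|<\varepsilon$ where $|\chi|>1-\delta$. Elsewhere $|\chi^N|\le(1-\delta)^N$, whereas $\|\chi^N\|_{L^r}\ge c_\delta(1-\delta/2)^N$ with $c_\delta>0$. Therefore $\|m\chi^N\|_{L^r}/\|\chi^N\|_{L^r}\to0$. □

## 4 PERIODIC WAVES IN A BOX

Functions on $Q$ are regarded as $T$-periodic in time. Apart from the test functions below, they are real. For $p,\eta\in L^1(Q)$, the equation $\mathcal Wp=\eta$ means that
$$\int_Qp\,(\varphi_{tt}-\Delta\varphi)=\int_Q\eta\,\varphi\qquad\text{for all }\ \varphi=e^{2\pi ik_0t/T}\prod_{i=1}^n\sin\frac{\pi k_ix_i}{L_i},\quad k\in\mathbb Z^{n+1}. \tag{14}$$
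In $L^2(Q)$ this defines the usual self-adjoint operator, with domain $D(\mathcal W)$, range $R(\mathcal W)$ and null space $N(\mathcal W)$. We write $N_1$ for the null space in $L^1(Q)$.

Extend $p$ to be odd and $2L_i$-periodic in each $x_i$, and use the variables $z_0=t/T$, $z_i=x_i/(2L_i)$. This gives a function $\tilde p$ on $\mathbb T^d$. Equation (14) is equivalent to $P(D)\tilde p=\tilde\eta$, where $P$ is (11) with $\alpha_0=4\pi^2/T^2$ and $\alpha_i=\pi^2/L_i^2$. If all $T^2/L_i^2$ are rational, then $P(\mathbb Z^d)$ lies in a discrete subgroup of $\mathbb R$, and so $R(\mathcal W)$ is closed.

The product Fejér means of $\tilde p$ are finite combinations of the test functions in (14), and taking these means commutes with $P(D)$. Using them in the equation for $y$ and passing to the limit gives
$$\int_Qp\,\mathcal Wy=\int_Qy\,\mathcal Wp\qquad\text{if }\ p\in L^1,\ \ \mathcal Wp\in L^2,\ \ y\in L^2,\ \ \mathcal Wy\in L^\infty. \tag{15}$$

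Our hypothesis on the weight is the following.

**(j)** $m\in L^\infty(Q)$, and its even periodic extension satisfies $|m|\ge\delta$ almost everywhere on some blocking set, for some $\delta>0$.

This holds whenever $|m|\ge\delta$ on a cylinder $\omega\times(0,T)$ with $\omega$ nonempty and open. In particular it holds for $m=1_\omega$ and for every nonzero $m\in C(\overline\Omega)$.

**Theorem 3** *Let $n\ge1$, and let $T,L_1,\dots,L_n>0$ be arbitrary.*

*(a) Let $\omega\subset\Omega$ be nonempty and open. For every sufficiently large integer $q$ there are Borel functions $c_l(x)$, with values in a finite set, such that every $p\in N_1$ satisfies, almost everywhere,*
$$p(x,t)=\sum_lc_l(x)\,p\Big(x_1+\frac{2L_1l_1}{q},\dots,x_n+\frac{2L_nl_n}{q},\ t+\frac{Tl_0}{q}\Big). \tag{16}$$
*The sum runs over the $l\in\mathbb Z^{n+1}$ with $0\le l_0<q$ for which the shifted point lies in $\omega\times\mathbb R$.*

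*(b) Under (j), for each $0<r\le\infty$ there is $M_r$ such that*
$$\|p\|_{L^r(Q)}\le M_r\|mp\|_{L^r(Q)},\qquad p\in N_1. \tag{17}$$

*(c) Assume (j) and $T^2/L_i^2\in\mathbb Q$ for all $i$. For every $f\in L^\infty(Q)$ there is a control with $\|u\|_\infty\le M_1\|f\|_\infty$ for which (2) has a solution $y\in L^2(Q)$.*

**Proof.** For (a), apply Theorems 2 and 1 to $\tilde p$, with $O$ the image of $\omega\times\mathbb R$ in the torus. The sets $A_q(z)$ do not depend on time, so neither do the coefficients.

For (b), apply (8) to the blocking set in (j). With $m$ extended evenly, $|m\tilde p|$ is the even extension of $|mp|$, and (17) follows.

For (c), inequality (17) shows that $mp\mapsto-\int_Qfp$ is a well-defined functional on $mN_1\subset L^1(Q)$, of norm at most $M_1\|f\|_\infty$. By the Hahn–Banach theorem it is represented by some $u\in L^\infty(Q)$ with the same bound. Then $mu+f\in N(\mathcal W)^\perp=R(\mathcal W)$. □

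## 5 THE MAXIMUM PRINCIPLE WITH POINTWISE CONSTRAINTS

We add two hypotheses.

**(jj)** $f\in L^2(Q)$, and $g:L^2(Q)\to\mathbb R$ is convex and continuous. The function $h:\mathbb R\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $D(h)=\{h<\infty\}$ is bounded.

**(jjj)** There is a solution $(\bar y,\bar u)$ of (2) such that $\bar u$ takes its values in a compact subset of $\operatorname{int}D(h)$.

Under the assumptions of Theorem 3(c), the Slater condition (jjj) holds whenever $0\in\operatorname{int}D(h)$ and $\|f\|_\infty$ is small. A pair is *admissible* if it solves (2) and has finite cost. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$.

**Theorem 4** *Let $n\ge1$ and $T^2/L_i^2\in\mathbb Q$ for all $i$, and assume (j), (jj), (jjj). An admissible pair $(y^*,u^*)$ minimizes (1) if and only if there are $p\in L^1(Q)$ and $\eta\in L^2(Q)$ such that*
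$$\mathcal Wp=-\eta,\qquad\eta\in\partial g(y^*), \tag{18}$$
$$mp\in\partial h(u^*)\quad\text{almost everywhere in }Q. \tag{19}$$

**Proof.** Suppose (18) and (19) hold, and let $(y,u)$ be admissible. Then $\mathcal W(y-y^*)=m(u-u^*)$ is bounded. By convexity and (15),
$$\mathcal J(y,u)-\mathcal J(y^*,u^*)\ge(\eta,y-y^*)+\int_Qmp\,(u-u^*)=0.$$

Conversely, let $(y^*,u^*)$ be optimal. We begin with a penalization of the kind used in Barbu (1996).

*Step 1. Approximation.* The functional
$$\mathcal J(y,u)+\tfrac12\|y-y^*\|^2+\tfrac12\|u-u^*\|^2+\tfrac1{2\varepsilon}\|\mathcal Wy-mu-f\|^2, \tag{20}$$
set equal to $+\infty$ for $y\notin D(\mathcal W)$, is convex, lower semicontinuous and coercive. Let $(y_\varepsilon,u_\varepsilon)$ be its minimizer.

The minimum is at most $\mathcal J(y^*,u^*)$. Hence the minimizers are bounded, and $\mathcal Wy_\varepsilon-mu_\varepsilon-f\to0$ as $\varepsilon\to0$. Their weak cluster points are admissible, so $\liminf\mathcal J(y_\varepsilon,u_\varepsilon)\ge\mathcal J(y^*,u^*)$. It follows that $y_\varepsilon\to y^*$ and $u_\varepsilon\to u^*$ in $L^2(Q)$. We restrict $\varepsilon$ to a sequence along which $u_\varepsilon\to u^*$ almost everywhere.

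Put $p_\varepsilon=\varepsilon^{-1}(\mathcal Wy_\varepsilon-mu_\varepsilon-f)$. The optimality conditions for (20) give $p_\varepsilon\in D(\mathcal W)$ and
$$\mathcal Wp_\varepsilon=-\eta_\varepsilon-(y_\varepsilon-y^*),\qquad\eta_\varepsilon\in\partial g(y_\varepsilon), \tag{21}$$
$$w_\varepsilon:=mp_\varepsilon-(u_\varepsilon-u^*)\in\partial h(u_\varepsilon)\quad\text{a.e.} \tag{22}$$
Since $g$ is continuous, $\partial g$ is bounded near $y^*$. Along a subsequence, $\eta_\varepsilon$ converges weakly to some $\eta\in\partial g(y^*)$.

*Step 2. A bound in $L^1$.* By (jjj), there is $\rho>0$ such that $h(\bar u\pm\rho)$ are bounded. Also $h$ is bounded below. The subgradient inequality (22), used at $\bar u\pm\rho$, yields
$$\rho|w_\varepsilon|\le C+w_\varepsilon(u_\varepsilon-\bar u).$$
Since $m(u_\varepsilon-\bar u)=\mathcal W(y_\varepsilon-\bar y)-\varepsilon p_\varepsilon$, equation (21) gives
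$$(mp_\varepsilon,u_\varepsilon-\bar u)=(\mathcal Wp_\varepsilon,y_\varepsilon-\bar y)-\varepsilon\|p_\varepsilon\|^2\le C.$$
Therefore $w_\varepsilon$ and $mp_\varepsilon$ are bounded in $L^1(Q)$.

Decompose $p_\varepsilon=p_\varepsilon^1+p_\varepsilon^2$, with $p_\varepsilon^1\in R(\mathcal W)$ and $p_\varepsilon^2\in N(\mathcal W)$. The range is closed, so (21) shows that $p_\varepsilon^1$ converges weakly in $L^2(Q)$ to some $p^1$ with $\mathcal Wp^1=-\eta$. Thus $mp_\varepsilon^2$ is bounded in $L^1(Q)$. By (17) with $r=1$, so is $p_\varepsilon^2$.

*Step 3. The adjoint equation.* A weak-star limit of $p_\varepsilon^2$ might be a measure with a singular part. We use instead the theorem of Komlós (1967): a bounded sequence in $L^1(Q)$ has a subsequence such that the arithmetic means of every further subsequence converge almost everywhere to the same integrable function.

Apply it successively to $p_\varepsilon^1$ and $p_\varepsilon^2$. The means of $p_\varepsilon^1$ converge weakly in $L^2(Q)$ to $p^1$, so their pointwise limit is $p^1$. The means of $p_\varepsilon^2$ converge almost everywhere to some $p^2\in L^1(Q)$. Corollary 1, applied to the odd extensions, gives $p^2\in N_1$. Hence $p=p^1+p^2$ satisfies (18).

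*Step 4. The pointwise condition.* At almost every point of $Q$, we have $h(u^*)<\infty$, (22) holds, $u_\varepsilon\to u^*$, and the means of $w_\varepsilon$ tend to $mp$. Fix such a point and $s\in D(h)$.

If $s>u^*$, then $s>u_\varepsilon$ eventually. By (22) and lower semicontinuity,
$$mp\le\limsup w_\varepsilon\le\limsup\frac{h(s)-h(u_\varepsilon)}{s-u_\varepsilon}\le\frac{h(s)-h(u^*)}{s-u^*}.$$
If $s<u^*$, the same argument gives
$$mp\ge\liminf w_\varepsilon\ge\frac{h(u^*)-h(s)}{u^*-s}.$$
In both cases $h(s)\ge h(u^*)+mp\,(s-u^*)$, which is (19). □

**3°. Tracking with a bounded local control.** Take $\Omega=(0,\pi)^n$, $T\in\pi\mathbb Q$ and $m=1_\omega$, with $\omega$ nonempty and open. Let $g(y)=\frac12\|y-y_d\|^2$, where $y_d\in L^2(Q)$. Let $h(u)=\frac12u^2$ for $|u|\le1$, and $h=+\infty$ elsewhere.

If $M_1\|f\|_\infty<1$, then (jjj) holds by Theorem 3(c). By coercivity and strict convexity there is a unique optimal pair. It is characterized by (2) and the existence of $p\in L^1(Q)$ with
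$$\mathcal Wp=y_d-y^*,\qquad u^*=\max\{-1,\min\{1,1_\omega p\}\}.$$

**Remark.** Hypothesis (jjj) cannot be omitted. Suppose $N(\mathcal W)\ne\{0\}$, and take $\varphi\in N(\mathcal W)$ nonzero almost everywhere. Let $m=1$, $g=0$, $f=-\operatorname{sgn}\varphi$, and $h(u)=-\sqrt{1-u^2}$ with domain $[-1,1]$. Every admissible control satisfies $\int_Qu\varphi=\int_Q|\varphi|$, so it equals $\operatorname{sgn}\varphi$. But $\partial h(\pm1)$ is empty.

The proof of Theorem 1 gives no bound for $q$. The blocking condition is necessary on the torus, while for Dirichlet waves we have proved only its sufficiency. We do not know whether the adjoint state in Theorem 4 can always be taken in $L^2(Q)$, and the method does not cover general domains.

## REFERENCES

- Anantharaman, N. and Macià, F. (2014) Semiclassical measures for the Schrödinger equation on the torus. *Journal of the European Mathematical Society*, 16, 1253–88.
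- Barbu, V. (1996) Optimal control of periodic systems.
- Barbu, V. (1997) Optimal control of the one-dimensional periodic wave equation. *Applied Mathematics and Optimization*, 35, 77–90.
- Bardos, C., Lebeau, G. and Rauch, J. (1992) Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM Journal on Control and Optimization*, 30, 1024–65.
- Berry, M.V. and Klein, S. (1996) Integer, fractional and fractal Talbot effects. *Journal of Modern Optics*, 43, 2139–64.
- Beurling, A. (1989) *Collected works, Vol. 2: Harmonic analysis*. Birkhäuser, Boston.
- Burq, N., Germain, P., Sorella, M. and Zhu, H. (2025) Trace and observability inequalities for Laplace eigenfunctions on the torus. arXiv:2507.16599.
- Burq, N. and Zhu, H. (2025) Observability of Schrödinger propagators on tori in rough settings. arXiv:2509.23965.
- Connes, B. (1976) Sur les coefficients des séries trigonométriques convergentes sphériquement. *Comptes Rendus de l'Académie des Sciences Paris*, 283, A159–61.
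- Germain, P., Moyano, I. and Zhu, H. (2024) On the vanishing of eigenfunctions of the Laplacian on tori. arXiv:2406.19925.
- Godefroy, G. (1988) On Riesz subsets of abelian discrete groups. *Israel Journal of Mathematics*, 61, 301–31.
- Hörmander, L. (1983) *The analysis of linear partial differential operators I*. Springer, Berlin.
- Huang, B. and Xiang, S. (2026) Observable symmetry for spacetime observability of wave equations on the interval. arXiv:2609.27507.
- Jaffard, S. (1990) Contrôle interne exact des vibrations d'une plaque rectangulaire. *Portugaliae Mathematica*, 47, 423–9.
- Komlós, J. (1967) A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 217–29.
- Komornik, V. (1992) On the exact internal controllability of a Petrowsky system. *Journal de Mathématiques Pures et Appliquées*, 71, 331–42.
- Meyer, Y. (1968) Spectres des mesures et mesures absolument continues. *Studia Mathematica*, 30, 87–99.
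- Meyer, Y. (1973) *Trois problèmes sur les sommes trigonométriques*. Astérisque, 1.
- Zygmund, A. (1974) On Fourier coefficients and transforms of functions of two variables. *Studia Mathematica*, 50, 189–201.
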